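# On the number of pieces of the value function of a level-set method for fused lasso problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The level-set method of [Li, Sun and Toh, SIAM J. on Optimization, 28 (2018), pp. 1842–1866] solves least squares constrained fused lasso problems by finding a root of a piecewise smooth value function. We study how many pieces this function can have when there are $m$ observations and $n$ features. For fixed $m\ge 2$, the $\ell_1$ norm alone and the total variation alone each produce $O(n^{\lfloor m/2\rfloor})$ pieces. We show that for their sum, with any positive weights, the worst-case exponent is $\lfloor 3m/4\rfloor$. Firstly, we construct instances with $\Omega(n^{\lfloor 3m/4\rfloor})$ pieces. Secondly, we prove an upper bound theorem for the $m$-dimensional sections of the dual ball of the fused lasso regularizer. For fixed $m$, the two bounds agree up to a constant factor when $m\equiv 0,3 \pmod 4$, and up to a power of $\log n$ otherwise.

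## 1 Introduction

Fix $\lambda_1,\lambda_2>0$ and consider the fused lasso regularizer [14]
$$p(x):=\lambda_1\|x\|_1+\lambda_2\|Bx\|_1,\qquad x\in\Re^n,$$
where $(Bx)_i=x_i-x_{i+1}$ for $i=1,\dots,n-1$. Given $A\in\Re^{m\times n}$, $b\in\Re^m$ and $\delta>0$, Li, Sun and Toh [10] minimize $p(x)$ subject to $\|Ax-b\|\le\delta$ by solving the equation $\varphi(\mu)=\delta$. Here, for $\mu>0$,
$$\varphi(\mu):=\|\xi(\mu)\|,\qquad \xi(\mu):=b-Ax_\mu,\qquad x_\mu\in\arg\min\Big\{\tfrac12\|Ax-b\|^2+\mu p(x)\Big\}. \tag{1}$$
Their analysis rests on the fact that $\xi$ is well defined and piecewise affine [10, Proposition 1]. Li, Sun and Yuan [9] later observed that $\varphi(\mu)^2$ is piecewise affine in $\mu^2$, and derived local convergence rates for the secant method.

By a *piece* of $\varphi$ we mean a maximal nondegenerate subinterval of $(0,\infty)$ on which $\varphi(\mu)^2$ is an affine function of $\mu^2$. Consecutive pieces meet at a point where $\varphi$ is not differentiable. Let $N(m,n)$ be the largest number of pieces over all $A\in\Re^{m\times n}$ and $b\in\Re^m$. We ask how far the finiteness statement of [10] can be sharpened when $n$ is much larger than $m$, as it is in the experiments of that paper.

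Earlier results on path complexity mainly concern square designs. Mairal and Yu [11] proved that a lasso path has $(3^n+1)/2$ segments in the worst case, using $m=n$. For $A=I_n$, the total variation path has $O(n)$ segments [7, 15], and Bento, Furmaniak and Ray [3] showed that unequal weights raise this to $\Theta(n^2)$. For fixed $m$, one can apply McMullen's upper bound theorem [12] to the dual feasible set. This gives $O(n^{\lfloor m/2\rfloor})$ pieces if either term of $p$ is dropped, but only $O(n^{2\lfloor m/2\rfloor})$ for $p$ itself. We are not aware of a sharper published estimate in this regime.

The proximal mapping of $p$ is the composition of those of its two terms [5], and this is what makes the subproblems in [10] tractable. One might therefore expect $\varphi$ to be about as simple as it is for each term separately. We show that it is not. For all $\lambda_1,\lambda_2>0$, $m\ge2$ and $n\ge32m$, we prove that
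$$N(m,n)\ \ge\ \frac1{12}\Big(\frac{n}{8m}\Big)^{\lfloor 3m/4\rfloor}. \tag{2}$$
The exponent is best possible. For every fixed $m\ge2$,
$$N(m,n)=\begin{cases}O\big(n^{\lfloor 3m/4\rfloor}\big), & m\equiv0,3\pmod4,\\[2pt] O\big(n^{\lfloor 3m/4\rfloor}(\log n)^{\lfloor m/2\rfloor}\big), & m\equiv1,2\pmod 4.\end{cases} \tag{3}$$
For example, $N(3,n)=\Theta(n^2)$, $N(4,n)=\Theta(n^3)$ and $N(8,n)=\Theta(n^6)$. The corresponding bounds for the lasso are $O(n)$, $O(n^2)$ and $O(n^4)$. The lower bound applies to every algorithm that traverses all the pieces, such as an exact homotopy method. It is not a lower bound on the number of bisection or secant steps.

The exponent comes from an interaction of the two terms of $p$. When a signal leaves zero and returns to zero, its total rise equals its total fall. This is a linear equation among its jumps that uses no observation. Our construction obtains about $m/2$ such equations, so the problem behaves like a lasso with $3m/2$ observations. The upper bound shows that additional equations of this kind do not help.

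Several ingredients are borrowed. The nested sweeps in our construction follow the deformed products of Amenta and Ziegler [2], who built $d$-polytopes with $n$ facets whose planar shadows have $\Theta(n^{\lfloor d/2\rfloor})$ vertices. Large shadows were turned into long regularization paths by Gärtner, Jaggi and Maria [6]. In the upper bound we use Seidel's argument [13] of charging a vertex to half of its constraints, a deterministic form of Clarkson–Shor sampling [4], and a lifting dual to the Cayley construction used for Minkowski sums [1, 8].

Section 2 relates $\varphi$ to the dual feasible set and to its planar shadows. Section 3 contains the construction behind (2), and Section 4 proves (3). Section 5 lists what remains open.

We write $\Pi_D$ for the metric projector onto a closed convex set $D$, $Y^\circ$ for the polar of $Y$, and $\mathbf 1_I$ for the indicator vector of an index set $I$. Faces are nonempty and include the polyhedron itself. We set $\mathrm{sign}(0)=0$. Unless stated otherwise, the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $m$.

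## 2 Preliminary results

### 2.1 Pieces of $\varphi$ and faces of the dual feasible set

Let $D:=\{\xi\in\Re^m\mid A^T\xi\in\partial p(0)\}$. By duality (see [10, Proposition 1] and [9, Proposition 3.2]),
$$\xi(\mu)=\Pi_{\mu D}(b)=\mu\,\Pi_D(b/\mu).$$
The next fact is standard; compare [9, Lemma 4.1].

**Proposition 1.** *Let $D$ be any polyhedron containing $0$, and put $\xi(\mu)=\Pi_{\mu D}(b)$ and $\varphi=\|\xi\|$. For a face $F$, let $\xi_F$ be the point of least norm in $\mathrm{aff}\,F$, and let $P_F$ be the orthogonal projector onto the subspace parallel to $F$. The set of $\mu>0$ with $\Pi_D(b/\mu)\in\mathrm{ri}\,F$ is an interval, and on it*
$$\xi(\mu)=P_Fb+\mu\xi_F,\qquad \varphi(\mu)^2=\|P_Fb\|^2+\mu^2\|\xi_F\|^2. \tag{4}$$
*Hence the number of pieces of $\varphi$ is at most the number of affine pieces of $\xi$, which is at most the number of faces of $D$.*

*Proof.* The points that project into $\mathrm{ri}\,F$ form the sum of $\mathrm{ri}\,F$ and the normal cone of $F$. This set is convex, and on it $\Pi_D=\Pi_{\mathrm{aff}F}$. Formula (4) follows because $\xi_F\perp P_Fb$. On each affine piece, $\xi$ coincides with one of the finitely many expressions in (4), which gives the last assertion. □

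**Lemma 1.** *A vector $v$ lies in $\partial p(0)$ if and only if $|\langle v,\mathbf 1_I\rangle|\le p(\mathbf 1_I)$ for every interval $I\subseteq\{1,\dots,n\}$.*

*Proof.* Necessity is clear. For sufficiency, take $x\in\Re^n$ and put $I_t^\pm:=\{i\mid \pm x_i>t\}$. Then
$$x=\int_0^\infty(\mathbf 1_{I_t^+}-\mathbf 1_{I_t^-})\,dt,\qquad p(x)=\int_0^\infty\big(p(\mathbf 1_{I_t^+})+p(\mathbf 1_{I_t^-})\big)\,dt.$$
For any index set $I$, the value $p(\mathbf 1_I)$ is additive over the maximal intervals of $I$. Therefore $\langle v,x\rangle\le p(x)$. □

**Remark 1.** Lemma 1 describes $D$ by $n(n+1)$ inequalities. If $\lambda_2=0$, the $2n$ inequalities $|v_i|\le\lambda_1$ describe $\partial p(0)$. If $\lambda_1=0$, it is described by $\sum_iv_i=0$ and $|v_1+\dots+v_j|\le\lambda_2$ for $j<n$. A polyhedron in $\Re^m$ given by $s$ inequalities has $O(s^{\lfloor m/2\rfloor})$ faces [12, 13]. This yields the bounds $O(n^{2\lfloor m/2\rfloor})$ and $O(n^{\lfloor m/2\rfloor})$ quoted in Section 1.

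### 2.2 Value functions obtained from polygons

**Lemma 2.** *Let $Y=-Y\subset\Re^2$ be a convex polygon with $2M$ edges, and let $b_0:=(0,1)^T$. There is a nonsingular $Q\in\Re^{2\times2}$ such that, with $W:=(QY)^\circ$, the function $\mu\mapsto\|\Pi_{\mu W}(b_0)\|$ has at least $(M-1)/8$ pieces.*

*Proof.* The polygon $Y^\circ$ has $2M$ vertices. Choose a linear function $f$ that vanishes at none of them and has a unique maximizer $\eta^*$ on $Y^\circ$. The vertices with $f>0$ form a chain of $M$ consecutive vertices containing $\eta^*$. Let $\eta^0$ be an end of this chain that is farthest from $\eta^*$ along the chain. Each of the two boundary arcs between $\eta^0$ and $\eta^*$ then has at least $(M-1)/2$ edges.

We have $W=Q^{-T}Y^\circ$. Choose $Q$ so that, in the new coordinates, $\eta^0=b_0$ and $f$ is a positive multiple of the second coordinate. For $t\ge1$, the point $\Pi_W(tb_0)$ lies on the boundary of $W$. It equals $\eta^0$ at $t=1$ and $\eta^*$ for large $t$. By continuity, it covers one of the two arcs.

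Each edge $F$ of that arc gives a nondegenerate interval on which (4) holds. At most four edges of a convex polygon share the same value of $\|P_Fb_0\|$. Hence at least $(M-1)/8$ different affine functions of $\mu^2$ occur. □

**Proposition 2.** *Let $G\in\Re^{2\times n}$, $H\in\Re^{(m-2)\times n}$ and $C:=\{x\mid p(x)\le1,\ Hx=0\}$. If $GC$ is a polygon with at least $2M$ edges, then $N(m,n)\ge(M-1)/8$.*

*Proof.* Apply Lemma 2 to $Y=GC$, and put $\varphi_\infty(\mu):=\|\Pi_{\mu W}(b_0)\|$. For $R>0$, let $\varphi_R$ be the value function of the data
$$A_R=\begin{bmatrix}QG\\ RH\end{bmatrix},\qquad b=\begin{bmatrix}b_0\\0\end{bmatrix}.$$
Fix $\mu>0$, let $x_R$ be a corresponding minimizer in (1), and set $\psi(x):=\frac12\|QGx-b_0\|^2+\mu p(x)$. Then
$$\psi(x_R)+\tfrac12R^2\|Hx_R\|^2\le\min\{\psi(x)\mid Hx=0\}.$$
Since $p$ is a norm, $x_R$ is bounded. The inequality shows that every cluster point $x^*$ as $R\to\infty$ minimizes $\psi$ on $\mathrm{Null}(H)$, and that $RHx_R\to0$.

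The function $u\mapsto\min\{p(x)\mid Hx=0,\ QGx=u\}$ is the norm with unit ball $QY$. The Moreau identity therefore gives $b_0-QGx^*=\Pi_{\mu W}(b_0)$. Thus $\varphi_R\to\varphi_\infty$ pointwise.

Surround the breakpoints of $\varphi_\infty$ by disjoint open intervals. In each of them, choose three points at which $\varphi_\infty^2$ does not agree with any affine function of $\mu^2$. For large $R$, the same holds for $\varphi_R^2$ at all these triples. Hence $\varphi_R$ has at least as many pieces as $\varphi_\infty$. □

## 3 Fused lasso problems whose value functions have many pieces

In this section we construct $G$ and $H$ for Proposition 2. Let $m\ge2$ and
$$r:=\lfloor 3m/4\rfloor,\qquad g:=\lceil r/3\rceil.$$
Then $r+g=\lceil4r/3\rceil\le m$ and $2g\le m$. Let $q\ge4$ be an even integer, and assume $n\ge4m(q+1)$.

### 3.1 A cone of signals on which $p$ is linear

We use $3g$ *levels* of nonnegative variables. A level $k\le r$ consists of $z_{k0},\dots,z_{kq}$ and $y_k$. A level $k>r$ consists of the single variable $z_{k0}$. Define
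$$w_k:=\sum_jz_{kj},\qquad o_k:=\sum_{j\text{ odd}}z_{kj},\qquad\text{and, for }k\le r,\quad t_k:=\sum_jjz_{kj}+y_k.$$
The levels $1,4,\dots,3g-2$ are called *leading*. All of them are at most $r$. We require that
$$w_{k+1}=w_k-o_k,\qquad w_{k+2}=o_k\qquad\text{for every leading }k. \tag{5}$$
Give $z_{kj}$ the length
$$\ell_k(j):=\begin{cases}j,&\text{if }k<r\text{ and }j\text{ is odd},\\ j+q,&\text{otherwise}.\end{cases}$$
Since $q$ is even, the lengths within a level are distinct elements of $\{1,\dots,2q\}$.

We now encode the variables in a signal $x\in\Re^n$. A *window* consists of $4q$ consecutive coordinates. In each of its halves, number the coordinates $s=1,\dots,2q$ from the middle outward. A half *carries* a collection of variables $z_{kj}$ if its $s$th coordinate is the sum of those variables in the collection with $\ell_k(j)\ge s$. For each leading $k$, reserve two windows.

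- In the first, the left half carries the $z_{kj}$ with $j$ even, and the right half carries all the $z_{k+1,j}$.
- In the second, the left half carries the $z_{kj}$ with $j$ odd, and the right half carries all the $z_{k+2,j}$.

Thus (5) says exactly that the two middle coordinates of every window are equal. For each $k\le r$, reserve one further coordinate with value $\gamma y_k$, where $\gamma:=\lambda_1/(\lambda_1+2\lambda_2)$. Place a zero coordinate before, between and after these $2g+r$ parts. This uses $8gq+2(g+r)+1\le 4mq+2m+1\le n$ coordinates. Set the remaining ones to zero.

Let $K$ be the cone of all signals obtained from nonnegative variables satisfying (5). Each $z_{kj}$ is, up to sign, one entry of $Bx$, and each $y_k$ is a multiple of one entry of $x$. In this way we regard $z_{kj},y_k,w_k,o_k,t_k$ as linear functions on all of $\Re^n$.

Let $Hx=0$ be the system
$$t_{k+1}=q\,o_k\quad(1\le k<r),\qquad w_{k+3}=\frac{w_k}{q+1}\quad(k\text{ and }k+3\text{ leading}). \tag{6}$$
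It has $r+g-2\le m-2$ equations, and we add zero rows if necessary. The $2g$ equations (5) are not included in $H$. The next lemma shows that the regularizer enforces them.

**Lemma 3.** *There exist $v\in\Re^n$ and $\alpha>0$ such that*

(i) *$\langle v,x\rangle\le p(x)$ for all $x$, with equality if and only if $x\in K$;*

(ii) *$p(x)=\alpha w_1+\lambda_1t_1$ for all $x\in K$ with $Hx=0$.*

*Proof.* (i) Take $\bar x\in K$ with all variables positive, and put $v:=\lambda_1\mathrm{sign}(\bar x)+\lambda_2B^T\mathrm{sign}(B\bar x)$. Clearly $\langle v,x\rangle\le p(x)$. Since $\lambda_1,\lambda_2>0$, equality holds exactly when every nonzero entry of $(x,Bx)$ has the same sign as the corresponding entry of $(\bar x,B\bar x)$.

Every $x\in K$ has this property. Conversely, a signal with this property is nonnegative and vanishes outside the reserved parts. Going outward in a half window, it changes only by nonnegative drops after the positions $\ell_k(j)$ of the variables carried there. It has no jump in the middle of a window. Hence it lies in $K$.

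(ii) On $K$ we have
$$\|x\|_1=\sum_{k,j}\ell_k(j)z_{kj}+\gamma\sum_ky_k,\qquad \|Bx\|_1=\sum_kw_k+2\gamma\sum_ky_k.$$
By the choice of $\ell_k$ and $\gamma$,
$$p(x)=(\lambda_1q+\lambda_2)\sum_{k=1}^{3g}w_k+\lambda_1t_1+\lambda_1\sum_{k=1}^{r-1}(t_{k+1}-q\,o_k).$$
By (5) and (6), this equals $\alpha w_1+\lambda_1t_1$ with $\alpha:=2(\lambda_1q+\lambda_2)\sum_{i=0}^{g-1}(q+1)^{-i}$. □

### 3.2 A curve of signals with many jump patterns

For $k\le r$, define the linear function $c_k:=\sum_jj^2z_{kj}+2qy_k$.

**Lemma 4.** *Let $w,t\ge0$. Among the nonnegative states of level $k\le r$ with $w_k=w$ and $t_k=t$, the function $c_k$ has a unique minimizer, and it depends continuously on $(w,t)$. If $w>0$ and $t/w\le q$, this minimizer has $y_k=0$, and $z_{kj}>0$ exactly for $j\in\{\lfloor t/w\rfloor,\lceil t/w\rceil\}$.*

*Proof.* If $iw\le t\le(i+1)w$ for some $i\in\{0,\dots,q-1\}$, use the identity
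$$c_k-(2i+1)t+i(i+1)w=\sum_j(j-i)(j-i-1)z_{kj}+(2q-2i-1)y_k.$$
If $t\ge qw$, use $c_k-2qt+q^2w=\sum_j(j-q)^2z_{kj}$. In each case the right side is nonnegative and vanishes at exactly one feasible state, namely
$$z_{kj}=\max\{w-|t-jw|,0\}\ \ (j<q),\qquad z_{kq}=w-\sum_{j<q}z_{kj},\qquad y_k=\max\{t-qw,0\}.$$
All assertions follow from this formula. □

For $0\le\theta<1/\lambda_1$, define $x(\theta)\in K$ as follows. Start with
$$w_1=(1-\lambda_1\theta)/\alpha,\qquad t_1=\theta.$$
For $k=1,\dots,r$ in turn, put level $k$ in the state given by Lemma 4. For $k>1$, the required values $w_k,t_k\ge0$ are determined by the earlier levels through (5) and (6). The levels $k>r$ are determined by (5). The curve $x(\cdot)$ is continuous and satisfies $Hx(\theta)=0$. By Lemma 3(ii), $p(x(\theta))=1$.

**Proposition 3.** *For each $(i_1,\dots,i_r)\in\{1,\dots,q-1\}^r$, there is a nonempty open interval of $\theta$ on which*
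$$\{j\mid z_{kj}(x(\theta))>0\}=\{i_k,i_k+1\},\qquad k=1,\dots,r.$$

*Proof.* Write $\sigma_k:=t_k/w_k$ along the curve. We construct compact intervals $\Theta_1\supseteq\dots\supseteq\Theta_r$ with the following property: $w_k>0$ on $\Theta_k$, and $\sigma_k$ takes the values $i_k$ and $i_k+1$ at the two ends of $\Theta_k$ and lies strictly between them in its interior. By Lemma 4, the interior of $\Theta_r$ is then the required interval.

The function $\sigma_1=\alpha\theta/(1-\lambda_1\theta)$ increases from $0$ to $\infty$, so $\Theta_1$ exists. Suppose that $\Theta_k$ has been found and $k<r$. At the end where $\sigma_k$ is even we have $o_k=0$, and at the other end we have $o_k=w_k$.

We claim that $\sigma_{k+1}=q\,o_k/w_{k+1}$ is a continuous map from $\Theta_k$ to $[0,\infty]$, equal to $0$ at the first end and at least $q$ at the second. If $k$ is leading, this is clear from $w_{k+1}=w_k-o_k$. Otherwise it suffices to check that $0<w_{k+1}\le w_k$ on $\Theta_k$.

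- If $k-1$ is leading, then $w_{k+1}=o_{k-1}=t_k/q=\sigma_kw_k/q$, and $1\le\sigma_k\le q$.
- If $k-2$ is leading, then $\sigma_{k-1}\ge1$ reads $q\,o_{k-2}\ge w_{k-2}-o_{k-2}$. Hence $w_k=o_{k-2}\ge w_{k-2}/(q+1)=w_{k+1}>0$.

This proves the claim. Take for $\Theta_{k+1}$ a minimal subinterval on which $\sigma_{k+1}$ attains both $i_{k+1}$ and $i_{k+1}+1$. There $\sigma_{k+1}$ is finite, so $w_{k+1}>0$. □

### 3.3 The lower bound

We next map the curve onto the boundary of a polygon. Recall that $C=\{x\mid p(x)\le1,\ Hx=0\}$, and put $C_\theta:=\{x\in C\mid t_1(x)=\theta\}$.

**Lemma 5.** *There is a linear function $c$ such that, for every $\theta\in[0,1/\lambda_1)$, the point $x(\theta)$ is the unique minimizer of $c$ on $C_\theta$.*

*Proof.* Put $c_0:=-\langle v,\cdot\rangle$. By Lemma 3(i), the minimizers of $c_0$ on $C_\theta$ are its points in $K$ with $p(x)=1$. By Lemma 3(ii), they have the same $w_1$ and $t_1$ as $x(\theta)$.

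Let $k\le r$. If such a point agrees with $x(\theta)$ on all levels below $k$, then it has the same $w_k$ and $t_k$. Lemma 4 gives $c_k(x)\ge c_k(x(\theta))$, with equality only if level $k$ also agrees. Hence $x(\theta)$ is the unique lexicographic minimizer of $(c_0,\dots,c_r)$ on $C_\theta$. In particular, it is a vertex of $C_\theta$.

The polytopes $C_\theta$ are described by a single constraint matrix, so their edges have only finitely many directions altogether. Choose $\varepsilon>0$ so small that, on each of these directions, $c:=\sum_{k=0}^r\varepsilon^kc_k$ has the sign of the first nonzero value among $c_0,\dots,c_r$. Then $c$ increases strictly along every edge of $C_\theta$ that leaves $x(\theta)$. □

**Theorem 1.** *Let $\lambda_1,\lambda_2>0$, $m\ge2$ and $n\ge32m$. There exist $A\in\Re^{m\times n}$ and $b\in\Re^m$ for which $\varphi$ has at least $\frac1{12}\big(\frac n{8m}\big)^{\lfloor3m/4\rfloor}$ pieces.*

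*Proof.* Let $q$ be the largest even integer with $4m(q+1)\le n$. Then $q\ge6$ and $q-1>n/(4m)-4\ge n/(8m)$.

Define $Gx:=(t_1(x),c(x))^T$. By Lemma 5, the points $(\theta,c(x(\theta)))$ lie on the lower boundary of $GC$. If $c(x(\theta))$ is affine on an open interval, then so is $x(\theta)$, because convex combinations of these minimizers are again minimizers and the minimizer is unique. Each nonnegative affine function $z_{kj}(x(\theta))$ is then either positive throughout that interval or zero throughout it.

Proposition 3 therefore shows that the lower boundary has at least $M:=(q-1)^r$ edges. By central symmetry, $GC$ has at least $2M$ edges. Proposition 2 gives $N(m,n)\ge(M-1)/8\ge M/12$. □

**Remark 2.** For fixed $\mu>0$, the value $\varphi(\mu)$ is continuous in $(A,b)$, since the minimizers in (1) are locally bounded and the residual is unique. By the three-point argument in Proposition 2, the bound in Theorem 1 holds on a nonempty open set of data. Thus it cannot be avoided by a general position assumption. We make no claim about the conditioning of $A$.

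**Corollary 1.** *Fix $m,m'\ge2$. If a lasso problem with $m'$ observations and $n'$ features has the same value function as the instance in Theorem 1, then $n'=\Omega\big(n^{\lfloor3m/4\rfloor/\lfloor m'/2\rfloor}\big)$, with a constant depending on $m$ and $m'$.*

*Proof.* Combine Theorem 1 with Proposition 1 and Remark 1. □

For instance, if $m'=m$ is a multiple of four, such a reformulation needs $\Omega(n^{3/2})$ features.

## 4 An upper bound theorem for the dual feasible set

We now bound the number of faces of $D$. Let $S_j(\xi):=\sum_{i\le j}(A^T\xi)_i$. Put $\rho_0=\rho_n:=0$ and $\rho_j:=\lambda_2$ for $0<j<n$, and define the affine functions
$$L_j^\pm:=\pm S_j-\lambda_1j-\rho_j,\qquad U_i^\pm:=\pm S_i-\lambda_1i+\rho_i.$$
Since $p(\mathbf 1_{\{i+1,\dots,j\}})=\lambda_1(j-i)+\rho_i+\rho_j$, Lemma 1 gives
$$D=\{\xi\mid L_j^+(\xi)\le U_i^+(\xi),\ \ L_j^-(\xi)\le U_i^-(\xi),\ \ 0\le i<j\le n\}. \tag{7}$$
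All these inequalities are strict at $\xi=0$.

Consider any finite system of affine inequalities $a(\cdot)\le0$. A *tight set* is a set of its inequalities that hold simultaneously with equality at some feasible point. The system is in *general position* if no subfamily with linearly dependent gradients has a common zero, feasible or not. This property passes to subsystems.

### 4.1 Counting tight sets when the constraint classes have different sizes

**Proposition 4.** *Consider a system in general position in $\Re^d$, partitioned into classes $\mathcal C_0,\dots,\mathcal C_k$. Suppose that $|\mathcal C_l|\le s_l$ for integers $s_0\ge\dots\ge s_k\ge s_{k+1}:=1$. Let $d_0,\dots,d_k\in\{0,\dots,d\}$ with $d_k=d$. Call a tight set admissible if, for every $l<k$, it has at least $d-d_l$ members in $\mathcal C_{l+1}\cup\dots\cup\mathcal C_k$. Then the number of admissible tight sets is*
$$O\Big(\prod_{l=0}^k(s_l/s_{l+1})^{\lfloor d_l/2\rfloor}\Big),$$
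*with a constant depending only on $d$ and $k$.*

*Proof.* We may assume that the system is feasible. After factoring out the lineality space, the maximal tight sets correspond to the vertices, and their gradients form bases. Every admissible set lies in an admissible maximal one, which has at most $2^d$ subsets. It therefore suffices to count the admissible vertices.

Choose a vector $c$ such that $\langle c,\cdot\rangle$ takes distinct values at the vertices. At an admissible vertex with tight set $\bar T$, write $c=\sum_{a\in\bar T}\pi_a\nabla a$. At most $d_0$ members of $\bar T$ lie in $\mathcal C_0$. Choose $\tau\in\{\pm1\}$ so that at most $\lfloor d_0/2\rfloor$ of these have $\tau\pi_a<0$. Obtain $T$ from $\bar T$ by deleting the members of $\mathcal C_0$ with $\tau\pi_a\ge0$.

The vertex maximizes $\tau\langle c,\cdot\rangle$ on the face where $T$ is tight, so $(T,\tau)$ determines it. It remains to count the admissible sets $T$ with at most $\lfloor d_0/2\rfloor$ members in $\mathcal C_0$.

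If $k=0$, there are $O(s_0^{\lfloor d/2\rfloor})$ such sets. If $k\ge1$, split $\mathcal C_0$ into at most $\lceil s_0/s_1\rceil$ groups of size at most $s_1$. The set $T\cap\mathcal C_0$ lies in a union of at most $\lfloor d_0/2\rfloor$ groups, and there are $O((s_0/s_1)^{\lfloor d_0/2\rfloor})$ such unions. For each of them, discard the rest of $\mathcal C_0$ and merge the union with $\mathcal C_1$. The merged class has at most $(d+1)s_1$ members, and $T$ is an admissible tight set of the new system for $d_1,\dots,d_k$. Induction on $k$ finishes the proof. □

### 4.2 Lifting with at most $\lfloor m/2\rfloor$ additional variables

Replacing $D$ by $D\cap\mathrm{Ran}(A)$ preserves the number of faces and the form of (7). The bounds (10) and (12) below are nondecreasing in $m$. We may therefore assume that $D$ is bounded.

A *block* $\beta$ consists of two nonempty lists $\mathcal L_\beta,\mathcal U_\beta$ of affine functions. It stands for all the inequalities $L\le U$ with $L\in\mathcal L_\beta$ and $U\in\mathcal U_\beta$, and its size is $|\beta|:=|\mathcal L_\beta|+|\mathcal U_\beta|$. Suppose that the inequalities in (7) are written, possibly with repetitions, as a set $\mathcal B$ of blocks of size at most $n+1$ together with a set $\mathcal E$ of single inequalities $h\le0$. Two such descriptions will be used in Section 4.3.

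Fix a simplex $\Delta$ containing $D$ in its interior. For $E\subseteq\mathcal E$ and $X\subseteq\mathcal B$, let $\mathcal P(E,X)$ be the following system in $(\xi,u)\in\Re^m\times\Re^X$:
$$\xi\in\Delta,\qquad h(\xi)\le0\ \ (h\in E),\qquad L(\xi)\le u_\beta\le U(\xi)\ \ (\beta\in X,\ L\in\mathcal L_\beta,\ U\in\mathcal U_\beta).$$
Its feasible set is bounded. A tight set is *two-sided* if it contains both a lower and an upper inequality of every block in $X$.

We may assume that all these systems are in general position. To arrange this, perturb independently the constant terms of every $h$, every list entry and every facet of $\Delta$, avoiding finitely many hyperplanes. A sufficiently small perturbation turns $D$ into a nonempty polytope $D'\subset\mathrm{int}\,\Delta$ with at least as many faces, for the following reason.

By compactness, every tight set of the unlifted system for $D'$ is also tight for $D$. Given a face $F$ of $D$, choose a linear function maximized exactly on $F$. Let $F'$ be its maximizing face in $D'$, and let $T$ consist of all inequalities tight throughout $F'$. By strict complementarity, the gradient of the function is a strictly positive combination of the gradients in $T$. Hence $F$ is the set of points of $D$ at which $T$ is tight, so $F'$ determines $F$. From now on we write $D$ for $D'$.

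**Proposition 5.** *Let $\omega$ be the number of pairs $(X,T)$, where $X\subseteq\mathcal B$ and $T$ is a two-sided tight set of $\mathcal P(\mathcal E,X)$ with*
$$|X|+|T\cap\mathcal E|\le\lfloor m/2\rfloor.$$
*Then $D$ has $O(\omega)$ faces.*

*Proof.* Let $\bar\xi$ be a vertex of $D$. Let $\bar X$ consist of the blocks with $\max_{\mathcal L_\beta}L(\bar\xi)=\min_{\mathcal U_\beta}U(\bar\xi)$, and call this common value $\bar u_\beta$. The other blocks are strict near $\bar\xi$, and $\bar u$ is forced by $\bar\xi$. Hence $(\bar\xi,\bar u)$ is a vertex of $\mathcal P(\mathcal E,\bar X)$, and its tight set $\bar T$ has $m+|\bar X|$ members.

Call the members of $\bar T\cap\mathcal E$ and the blocks in $\bar X$ *items*. A block with at least three members in $\bar T$ is *thick*, and all other items are *thin*. Then
$$\#\text{thin}+2\,\#\text{thick}\le|\bar T|-|\bar X|=m. \tag{8}$$
In particular, $|\bar T|\le2m$. Thus $O(1)$ unlifted inequalities are tight at $\bar\xi$, and $\bar\xi$ lies in $O(1)$ faces. It suffices to show that $D$ has at most $2\omega$ vertices.

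Fix $c$ such that $\langle c,\cdot\rangle$ takes distinct values at the vertices of $D$, and write $(c,0)=\sum_{a\in\bar T}\pi_a\nabla a$. The two members $L-u_\beta$ and $u_\beta-U$ of a thin block have equal coefficients, so each thin item has a single coefficient. Choose $\tau\in\{\pm1\}$ so that $\tau\pi_a<0$ for at most half of the thin items. Retain those items and all thick ones. Let $X$ be the set of retained blocks, and let $T$ consist of the members of $\bar T$ that belong to retained items. By (8), the pair $(X,T)$ is counted by $\omega$.

Suppose that a vertex $\xi'$ produces the same triple $(X,T,\tau)$. Extend $\xi'$ to a feasible point $(\xi',u')$ of $\mathcal P(\mathcal E,\bar X)$. For $\beta\in X$ the value $u'_\beta$ is forced, so $T$ is tight at $(\xi',u')$. Therefore
$$\tau\langle c,\xi'-\bar\xi\rangle=\sum_{a\in\bar T\setminus T}\tau\pi_a\,a(\xi',u')\le0.$$
Exchanging the roles of the two vertices gives equality, and so $\xi'=\bar\xi$. □

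Let $f(E,X)$ be the number of two-sided tight sets of $\mathcal P(E,X)$. Let $f_3(E,X)$ be the number of its tight sets with at least three members in every block of $X$.

**Lemma 6.** *Suppose that $|E|\le mn$ and $k:=|X|\le m/2$, and put $d:=m+k$. Then*
$$f(E,X)=O\Big(n^{\lfloor d/2\rfloor}\prod_{\beta\in X}\frac{|\beta|}n\Big),\qquad f_3(E,X)=O\Big(n^{d/2}\prod_{\beta\in X}\Big(\frac{|\beta|}n\Big)^{3/2}\Big),$$
*and*
$$f(E,X)\le2^d\Big(f_3(E,X)+2\sum_{\beta\in X}f(E,X\setminus\{\beta\})\Big).$$

*Proof.* Let $\mathcal C_0$ consist of $E$ and the facets of $\Delta$, with $s_0:=(m+1)(n+1)$. Let $\mathcal C_1,\dots,\mathcal C_k$ be the lifted inequalities of the blocks, in order of decreasing size $s_l$. Proposition 4 with $d_l=d-2(k-l)$ gives
$$f(E,X)=O\big(s_0^{\lfloor d/2\rfloor-k}s_1\cdots s_k\big).$$
With $d_l=d-3(k-l)\ge0$, and after dropping the floors, it gives
$$f_3(E,X)=O\big(s_0^{(d-3k)/2}(s_1\cdots s_k)^{3/2}\big).$$

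For the last inequality, note that each two-sided tight set lies in the two-sided tight set $T$ of a vertex, and that $|T|=d$. If $T$ is not counted by $f_3(E,X)$, then some block $\beta$ contributes exactly two members, $L\le u_\beta$ and $u_\beta\le U$. The other $d-2$ members form a two-sided tight set $T'$ of $\mathcal P(E,X\setminus\{\beta\})$, and they define a line in $\Re^{d-1}$.

The points of this line that are feasible for $\mathcal P(E,X\setminus\{\beta\})$ and satisfy the block $\beta$ form a segment, which depends only on $(\beta,T')$. The function $U-L$ is nonnegative on this segment and vanishes at the projection of our vertex. It is nonconstant on the line, because the gradients in $T$ are independent. So the projection is an endpoint of the segment, and it determines $u_\beta$. Each pair $(\beta,T')$ therefore arises from at most two vertices. □

### 4.3 The upper bound

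**Theorem 2.** *Fix $m\ge2$. For all $n\ge2$, $\lambda_1,\lambda_2>0$ and $A\in\Re^{m\times n}$, the polyhedron $D$ has $O\big(n^{\lfloor3m/4\rfloor}(\log n)^{\lfloor m/2\rfloor}\big)$ faces. If $m\equiv0,3\pmod4$, it has $O(n^{\lfloor3m/4\rfloor})$ faces. For every $b$, the same bounds hold for the numbers of pieces of $\xi$ and $\varphi$.*

*Proof.* Let $\bar n\le2n$ be the least power of two exceeding $n$. Consider the dyadic intervals $J\subseteq\{0,\dots,\bar n-1\}$ with $|J|\ge2$ whose right half meets $\{0,\dots,n\}$. For each such $J$ and each sign, form a block from the functions $U_i^\pm$ with $i$ in the left half of $J$ and the functions $L_j^\pm$ with $j\le n$ in the right half. Every pair $i<j$ is split by exactly one $J$, so these blocks describe (7). Intervals of length $s$ give at most $4n/s$ blocks, each of size at most $s$. Hence
$$\sum_\beta\frac{|\beta|}n=O(\log n),\qquad\sum_\beta\Big(\frac{|\beta|}n\Big)^{3/2}=O(1). \tag{9}$$

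First let $\mathcal B$ consist of all these blocks, and let $\mathcal E=\emptyset$. By Lemma 6 and (9),
$$\omega=\sum_{k=0}^{\lfloor m/2\rfloor}\ \sum_{|X|=k}f(\emptyset,X)=O\Big(\sum_{k=0}^{\lfloor m/2\rfloor}n^{\lfloor(m+k)/2\rfloor}(\log n)^k\Big)=O\big(n^{\lfloor3m/4\rfloor}(\log n)^{\lfloor m/2\rfloor}\big). \tag{10}$$
Proposition 5 gives the first assertion.

For the second, keep in $\mathcal B$ only the $O(\sqrt n)$ blocks with $|J|>\sqrt n$. Let $\mathcal E$ consist of the inequalities in (7) with $j-i<\sqrt n$. Together they again describe (7). Split $\mathcal E$ according to the value of $j-i$ into fewer than $\sqrt n$ groups, each of size at most $2n$.

Let $E$ be a union of at most $\lfloor m/2\rfloor$ groups, and put $\Phi_k:=\sum_{|X|=k}f(E,X)$. Lemma 6 and (9) give $\Phi_0=O(n^{m/2})$ and
$$\Phi_k=O\big(n^{(m+k)/2}+\sqrt n\,\Phi_{k-1}\big),\qquad1\le k\le m/2.$$
Consequently, uniformly in $E$,
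$$\Phi_k=O(n^{(m+k)/2}). \tag{11}$$

Now take a pair $(X,T)$ counted by $\omega$, with $|X|=k$. The set $T\cap\mathcal E$ lies in a union $E$ of at most $\lfloor m/2\rfloor-k$ groups, and $T$ is a two-sided tight set of $\mathcal P(E,X)$. There are $O(n^{(\lfloor m/2\rfloor-k)/2})$ choices of $E$. By (11),
$$\omega=O\big(n^{(m+\lfloor m/2\rfloor)/2}\big). \tag{12}$$
If $m\equiv0,3\pmod4$, then $m+\lfloor m/2\rfloor$ is even and this exponent equals $\lfloor3m/4\rfloor$. The second assertion follows from Proposition 5, and the last one from Proposition 1. □

## 5 Conclusion

We have determined how far the piecewise structure underlying the level-set method of [10] can be quantified for a fixed number $m\ge2$ of observations. For all positive $\lambda_1$ and $\lambda_2$, the worst-case number of pieces of the value function is $n^{\lfloor3m/4\rfloor+o(1)}$, whereas each term of the regularizer alone gives $O(n^{\lfloor m/2\rfloor})$. The same exponent governs the number of faces of the dual feasible set. The order is exactly $n^{\lfloor3m/4\rfloor}$ when $m\equiv0,3\pmod4$. We have not determined whether a logarithmic factor is needed in the other two cases, nor how the optimal constants depend on $m$.
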